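# How Long Is a Computed Chaotic Trajectory a True Sample?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A numerical trajectory of a hyperbolic flow is shadowed by an exact one, but the shadowing lemma does not say whether the shadow is typical. We determine how long it can be. For a one-step method of order $p$ and step $h$, started at a random point near a hyperbolic attractor, we construct a shadow on $[0,T]$ whose initial point has the correct law up to a total variation error $Ch^p\sqrt T$. Under a nondegeneracy condition, generic for Euler's method, every correctly distributed shadow fails with probability tending to one when $T\gg h^{-2p}$. The upper bound also holds for symplectic methods on Anosov energy levels. In both settings it gives the approximation in distribution proposed by Tupper, over times polynomial in $1/h$. The proof sends errors backward along the expanding directions, where they contract, and shows that their effects on the initial density are almost orthogonal.

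## 1. Introduction

Simulations of chaotic differential equations are routinely run long after the computed and exact solutions have separated. For a method of order $p$ the classical error bound is $Ch^pe^{CT}$, which is useless beyond $T\asymp\log(1/h)$. The usual justification is shadowing [16]: in a hyperbolic system, the computed trajectory stays close to an exact one with a slightly different initial point.

This leaves a gap. When the initial point is random, one wants the output to be a sample of the true process, and the shadows might all come from an exceptional set. Whether shadows are typical was asked by Quinlan and Tremaine [17]; see also the survey [8]. Tupper [21, 22] proposed approximation in distribution as the explanation for the reliability of molecular dynamics. He proved it equivalent to *weak shadowing*, in which the shadow must have the right law, and left its validity open. On the other side, Chandramoorthy and Wang [3] gave chaotic maps whose infinitely long shadows are almost surely atypical. We study the question between these:

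$$\textit{For how long does a computed trajectory have a correctly distributed shadow?}$$

For uniformly hyperbolic attractors, the answer is

$$\textit{up to times of order } h^{-2p},\textit{ and in general no longer.}$$

The approach comes from Tang and Zhao's work on diffusion models [20]. They choose an expanding forward process so that the backward process contracts, and the contraction stops model and discretization errors from being amplified. A chaotic flow already has expanding directions. We therefore pull the unstable part of every error back to time zero and absorb it into the initial point. The total displacement is $O(h^p)$ for every $T$. Each unit of time still changes the log-density of the initial point by $O(h^p)$, which suggests a horizon $h^{-p}$. A second use of the contraction shows that these changes are almost orthogonal, and this doubles the exponent.

**Methodology.** We construct the shadow by a flow on initial conditions and estimate its divergence by integration by parts. The construction needs no mixing, transitivity or symbolic dynamics.

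**Theory.** We prove the two middle rows of the following table.

| Exact trajectory used for comparison | Valid for | Source |
|---|---|---|
| Same initial point | $T\ll\log(1/h)$ | classical |
| Correct law, same clock | $T\ll h^{-p}$ | Corollary 5 |
| Correct law, clock rate $1+O(h^p)$ | $T\ll h^{-2p}$, sharp | Theorems 4 and 7 |
| Arbitrary law, clock rate $1+O(h^p)$ | all $T$ | shadowing lemma |

**Hamiltonian systems.** The upper bounds extend to symplectic integrators when the energy levels are Anosov (Theorem 9).

**Literature review.** Reich [18] studied time averages of numerical trajectories using backward error analysis and shadowing. Ruelle [19] and Dolgopyat [6] proved differentiability of invariant measures under perturbation. These results concern averages rather than the law of an entire trajectory. Ornstein and Weiss [14] couple perturbed and unperturbed flows for all time, but their orbits are close only for most times. We know of no earlier result that determines the horizon above, or proves weak shadowing beyond logarithmic times for general integrators of hyperbolic flows.

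Several of our tools are established. Integration by parts along unstable directions underlies linear response theory [19] and its numerical versions [4, 13]. Lemma 11 is a finite-time form of the invariant section estimates in [9]. Comparing densities by a flow in a homotopy parameter goes back to Moser [12]. The lower bound uses thermodynamic formalism [1, 2, 15].

Section 2 gives the setting, Section 3 the main results, and Section 4 the Hamiltonian case. Section 5 concludes. Proofs are in the Appendix.

## 2. Background on hyperbolic flows and integrators

### 2.1. The flow and the method

Write $\varphi_Z^t$ for the flow of a vector field $Z$. We fix a smooth field $X$ on $\mathbb R^d$ and put $\varphi^t=\varphi_X^t$.

**Assumption 1.**

1. $\Lambda$ is a compact invariant set without equilibria. It has a continuous invariant splitting $E^s\oplus\mathbb RX\oplus E^u$, with $k=\dim E^u\ge1$ and $\|D\varphi^t|_{E^s}\|+\|D\varphi^{-t}|_{E^u}\|\le Ce^{-ct}$ for $t\ge0$.
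2. $\Lambda$ is an attractor. Thus it has arbitrarily small compact neighborhoods $U$, with $X$ pointing strictly inward on $\partial U$ and $\bigcap_{t\ge0}\varphi^tU=\Lambda$.
3. The one-step method $\Phi_h(x)$ is smooth in $(h,x)$, and $\Phi_h=\varphi^h+O(h^{p+1})$ for an integer $p\ge1$.
4. The initial point $x_0$ has a $C^1$ density $\rho$ supported in the interior of $U$.

We fix $U$ small enough for Lemma 10. That lemma also fixes a time $\tau_0$ and a small $C^3$ ball $\mathcal X$ of smooth vector fields around $X$. Constants $c,C>0$ never depend on $h$ or on the time horizon.

### 2.2. The modified equation

For every $M\ge p$ there are smooth fields $V_p,\dots,V_M$ such that

$$X^h=X+h^pV_p+\dots+h^MV_M \tag{2.1}$$

satisfies $\Phi_h=\varphi^h_{X^h}+O(h^{M+2})$ [7, Chapter IX]. The difference is smooth in $(h,x)$, so the estimate also holds for its spatial derivatives. Hence

$$\|\Phi_h^n-\varphi^{nh}_{X^h}\|_{C^3(U)}\le Ch^{M+1}\qquad(nh\le\tau_0+1). \tag{2.2}$$

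We take $M=8p+5$.

### 2.3. Shadows with the correct law

Say that $y$ *$\delta$-shadows* $x$ up to time $T$ if there is an increasing homeomorphism $\vartheta$ of $[0,\infty)$ with

$$|\Phi_h^{\lfloor t/h\rfloor}x-\varphi^{\vartheta(t)}y|\le\delta\qquad(0\le t\le T).$$

The change of clock is the usual one in shadowing for flows. Define

$$\Delta_\delta(h,T)=\inf\ \mathbb P(y_0\text{ does not }\delta\text{-shadow }x_0\text{ up to time }T),$$

where the infimum is over all couplings of $x_0\sim\rho$ and $y_0\sim\rho$.

## 3. Theory for shadows with the correct law

As in [20], we treat separately an error in continuous time and a discretization error. The first compares $X^h$ with $X$. The second compares the numerical method with the flow of $X^h$.

Both comparisons are made on *unstable discs*. These are smooth embeddings $\iota$ of the closed unit ball $D\subset\mathbb R^k$ into $U$ whose tangent planes are close to $E^u$ (admissible, in the sense of Appendix A). Let $\varrho\ge0$ be a $C^1$ function supported in $\frac12D$, and put $\|\varrho\|=\int(\varrho+|D\varrho|)$. Constants depend on $\iota$ only through bounds on $\|\iota\|_{C^3}$ and on the pseudoinverse $(D\iota)^+$.

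### 3.1. Error in continuous time

**Theorem 2.** *Let $Z,Z'\in\mathcal X$ satisfy $\|Z-Z'\|_{C^3}\le\varepsilon$, with $\varepsilon$ small. For every $T\ge1$ there is a map $S:\frac34D\to D$, with $|S\xi-\xi|\le C\varepsilon$, such that*

$$\|S_\#\varrho-\varrho\|_{L^1}\le C\varepsilon\sqrt T\,\|\varrho\|.$$

*For each $\xi$ there is a clock $\vartheta$ with $\vartheta(0)=0$, $\operatorname{Lip}(\vartheta-\mathrm{id})\le C\varepsilon$ and*

$$|\varphi_Z^t(\iota\xi)-\varphi_{Z'}^{\vartheta(t)}(\iota S\xi)|\le C\varepsilon\qquad(0\le t\le T).$$

The proof is in Appendix B. The rate $\varepsilon\sqrt T$ is the one Girsanov's theorem gives for two diffusions whose drifts differ by $\varepsilon$. Here the only randomness is in the initial point.

### 3.2. Discretization error

A numerical map does not preserve the flow direction exactly, so the next bound grows faster in time. This is harmless because the remainder (2.2) is so small.

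We carry an extra coordinate $e\in[-1,1]$ on which all flows act trivially. It will record energy drift in Section 4. Put $\widehat U=U\times[-1,1]$, and identify $U$ with $U\times\{0\}$.

**Theorem 3.** *Let $Z\in\mathcal X$ and $\tau\in[\tau_0,\tau_0+1]$. Let $F:\widehat U\to\mathbb R^{d+1}$ be smooth, with $\|F-\varphi_Z^\tau\|_{C^3}\le\varepsilon$. If $N\ge1$ and $\varepsilon N$ is small enough, there is a map $S:\frac34D\to D$, with $|S\xi-\xi|\le C\varepsilon N$, such that*

$$\max_{n\le N}|F^n(\iota\xi)-\varphi_Z^{n\tau}(\iota S\xi)|\le C\varepsilon N,\qquad \|S_\#\varrho-\varrho\|_{L^1}\le C\varepsilon N^{3/2}\|\varrho\|.$$

The proof is in Appendix C.

### 3.3. The horizon

Combining the two estimates gives the main upper bound.

**Theorem 4.** *Let Assumption 1 hold. For small $h$ and $1\le T\le h^{-2p}$, there are a random point $y_0$ and a random clock $\vartheta$, defined jointly with $x_0$, such that almost surely*

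$$\vartheta(0)=0,\qquad\operatorname{Lip}(\vartheta-\mathrm{id})\le Ch^p,\qquad\max_{nh\le T}|\Phi_h^nx_0-\varphi^{\vartheta(nh)}y_0|\le Ch^p,$$

*and*

$$d_{\rm TV}(\operatorname{Law}(y_0),\rho)\le Ch^p\sqrt T.$$

*In particular, $\Delta_\delta(h,T)\le Ch^p\sqrt T$ for all $T\ge1$ and $\delta\ge Ch$.*

Without the change of clock, we obtain approximation in distribution as considered in [22].

**Corollary 5.** *For small $h$ and all $T\ge1$, the laws of $(\Phi_h^nx_0)_{nh\le T}$ and $(\varphi^{nh}x_0)_{nh\le T}$ are within $Ch^pT$ in the Prokhorov metric associated with the maximum norm.*

Both statements are proved in Appendix D.

A converse needs a condition on the method, since an error that only changes the speed along orbits is absorbed by the clock. For a periodic orbit $\gamma\subset\Lambda$, let $J_\gamma(\lambda)$ be the product of the moduli of the unstable Floquet multipliers of its continuation under $X+\lambda V_p$.

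**Assumption 6.** The flow on $\Lambda$ is transitive, and $J_\gamma'(0)\ne0$ for at least one periodic orbit $\gamma$.

**Theorem 7.** *Under Assumptions 1 and 6, there is $\delta>0$ such that, for small $h$ and all $T\ge1$,*

$$\Delta_\delta(h,T)\ge1-Ce^{-ch^{2p}T}-h.$$

Thus, as $h\to0$, the failure probability $\Delta_\delta(h,T)$ tends to zero if $h^{2p}T\to0$ and to one if $h^{2p}T\to\infty$. The lower bound allows a fixed spatial tolerance and an arbitrary clock.

**Proposition 8.** *For Euler's method, Assumption 6 holds on a $C^\infty$ open and dense set of vector fields with a transitive hyperbolic attractor.*

These results are proved in Appendices E and F.

## 4. Connections with Hamiltonian dynamics

Hamiltonian systems have no attractors of the above kind, and the energy gives a second neutral direction. A modified Hamiltonian lets us control it.

Let $H$ be a smooth function on a symplectic manifold. Let $I$ be an open interval over which $H$ is a proper submersion, and suppose that the flow is Anosov on each level $H^{-1}(E)$, $E\in I$. Examples include geodesic flows on compact negatively curved manifolds and the triple linkage of Hunt and MacKay [10].

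**Theorem 9.** *Let $\Phi_h$ be a smooth method of order $p$ whose fields $V_j$ in (2.1) have globally defined Hamiltonians. Let $x_0$ have a $C^1$ density with compact support in $H^{-1}(I)$. Then the conclusions of Theorem 4 and Corollary 5 hold, with distances measured in any Riemannian metric.*

The hypothesis holds for the Störmer–Verlet method and its constrained version RATTLE [7, Chapter IX]. For these methods the theorem gives correctly distributed shadows for $T\ll h^{-4}$. The proof is in Appendix G.

## 5. Conclusion

On a hyperbolic attractor, a trajectory computed to order $p$ can be coupled with a true sample for $T\ll h^{-2p}$. Under Assumption 6 it cannot be for $T\gg h^{-2p}$, although it still has exact shadows. This locates the transition between the weak shadowing proposed in [22] and the atypical behavior exhibited in [3].

Uniform hyperbolicity is essential to our proof. The results do not cover the Lorenz attractor, and they do not settle Tupper's conjecture [21] for his particular particle system. We also leave open the limit of $\Delta_\delta$ when $h^{2p}T$ converges to a positive constant, and a matching lower bound in the Hamiltonian case.

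## Appendix

### A. Backward contraction

Extend $E^u$ continuously near $\Lambda$. Fix a smooth distribution $L\subset\mathbb R^d$ near $\Lambda$ that is complementary to $E^u\oplus\mathbb RX$, for example a smooth approximation of $E^s$. Identify planes with their orthogonal projections, and give the Grassmannian the metric induced by the Hilbert–Schmidt norm. A $k$-plane in $\mathbb R^{d+1}$ is *admissible* at a point of $\widehat U$ if its distance from $E^u$ there is at most $a$.

**Lemma 10.** *One can choose $\tau_0,a,U,\mathcal X$ and $\varepsilon_0>0$ as follows. Let $Z\in\mathcal X$, $\tau\in[\tau_0,\tau_0+1]$ and $\|F-\varphi_Z^\tau\|_{C^3}\le\varepsilon_0$. Then $F(\widehat U)\subset U\times\mathbb R$. If $E$ is admissible at $x$ and $F(x)\in\widehat U$, then:*

1. *$DF(x)E$ is admissible, and $\|(DF(x)|_E)^{-1}\|\le\frac12$.*
2. *The map $E\mapsto DF(x)E$ has derivative of norm at most $1$.*
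3. *The splitting $\mathbb R^{d+1}=E\oplus\mathbb RZ\oplus\mathbb R\partial_e\oplus L$ has uniformly bounded projections. In the splittings at $(x,E)$ and $(F(x),DF(x)E)$, the $L\to L$ block of $DF(x)$ has norm at most $\frac12$.*

*Proof.* First take $x\in\Lambda$, $E=E^u(x)$, $Z=X$ and $F=\varphi^\tau$. The inverse in (1) has norm at most $Ce^{-c\tau}$. The derivative in (2) sends $\ell\in\operatorname{Hom}(E,\mathbb R^{d+1}/E)$ to $DF\circ\ell\circ(DF|_E)^{-1}$. Since $DF$ is bounded on the quotient, uniformly in $\tau$, the same estimate holds. The block in (3) represents $DF$ modulo $E^u\oplus\mathbb RX\oplus\mathbb R\partial_e$, so it too has norm at most $Ce^{-c\tau}$.

Choose $\tau_0$ to make these norms at most $\frac14$. For small $a$, they are at most $\frac13$ on admissible planes over $\Lambda$, and the image planes lie within $a/2$ of $E^u$. By compactness, the stated bounds hold when $U$, $\mathcal X$ and $\varepsilon_0$ are small. The inclusion follows from $\varphi^\tau U\subset\operatorname{int}U$. ∎

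Now let $(F_\theta,Z_\theta)$, $0\le\theta\le1$, be a smooth family as in Lemma 10, and put $Y=\partial_\theta F_\theta$. Suppose that $x_n(\theta,\xi)=F_\theta^n(\iota\xi)$ stays in $\widehat U$ for $n\le N$. Write $Dx_n$ for its derivative in $\xi$, $E_n$ for the range of $Dx_n$, and $P_n$ for the orthogonal projection onto $E_n$.

Starting from $w_0=0$, split each new error as

$$DF_\theta(x_n)w_n+Y(x_n)=q_{n+1}+w_{n+1}, \tag{A.1}$$

where $q_{n+1}\in E_{n+1}$ and $w_{n+1}\in\mathbb RZ_\theta\oplus\mathbb R\partial_e\oplus L$. Pull the unstable parts back to the initial disc:

$$u_n=(Dx_n)^+q_n,\qquad v=-\sum_{n=1}^Nu_n.$$

Induction gives $\partial_\theta x_n=w_n+Dx_n\sum_{m\le n}u_m$. With Lemma 10(1), this yields

$$\partial_\theta x_n+Dx_n\,v=w_n-\sum_{m>n}Dx_n\,u_m,\qquad|Dx_n\,u_m|\le2^{n-m}|q_m|\quad(m\ge n). \tag{A.2}$$

In both applications we verify the following condition, uniformly in $\theta$, for some small $\eta$.

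**Condition (H).** There are functions $g_n$ on $D$, with values in a fixed finite-dimensional normed space, such that $g_0=0$, $|g_n|\le C\eta$ and

$$g_{n+1}=Ag_n+b,\qquad q_{n+1}=A'g_n+b'.$$

The coefficients are smooth functions evaluated at $(x_n,P_n)$. They satisfy $\|A\|\le\frac32$, $\|A\|_{C^2}+\|A'\|_{C^2}\le C$ and $\|b\|_{C^2}+\|b'\|_{C^2}\le C\eta$.

For a function $g$ on $D$, define its derivative along the $n$th image of the disc by $\nabla_ng=Dg\,(Dx_n)^+$. This operation obeys the product and chain rules, and $\nabla_nx_n=P_n$.

**Lemma 11.** *Under (H), the functions $d_n=\operatorname{div}u_n$ satisfy*

$$|q_n|+|d_n|+|\nabla_nd_n|\le C\eta\qquad(1\le n\le N).$$

*Proof.* Put $B_n=(DF_\theta(x_n)P_n)^+$. It is a smooth function of $(x_n,P_n)$ with norm at most $\frac12$, and $\nabla_{n+1}g=(\nabla_ng)B_n$. Therefore

$$|\nabla_{n+1}g|\le\tfrac12|\nabla_ng|,\qquad|\nabla_{n+1}^2g|\le\tfrac14|\nabla_n^2g|+\tfrac12|\nabla_nB_n|\,|\nabla_ng|. \tag{A.3}$$

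**Step 1.** Write $P_{n+1}=G(x_n,P_n)$. Extend $G$ off the Grassmannian by nearest-point projection. It has bounded $C^2$ norm, and $\|\partial_PG\|\le1$ at admissible planes. By (A.3),

$$|\nabla_{n+1}P_{n+1}|\le\tfrac12|\nabla_nP_n|+C.$$

So $\nabla_nP_n$, and hence $\nabla_nB_n$, is uniformly bounded. Applying (A.3) again gives $|\nabla_{n+1}^2P_{n+1}|\le\frac14|\nabla_n^2P_n|+C$. Thus $\nabla_n^2P_n$ is uniformly bounded too.

**Step 2.** Let $j_n=\frac12\log\det(Dx_n^\top Dx_n)$. The difference $j_{n+1}-j_n$ is a function of $(x_n,P_n)$ with bounded $C^2$ norm. Successively for $i=1,2$, we obtain

$$|\nabla_{n+1}^ij_{n+1}|\le2^{-i}|\nabla_n^ij_n|+C.$$

So these derivatives are bounded. Likewise (H) gives

$$|\nabla_{n+1}^ig_{n+1}|\le\tfrac32\,2^{-i}|\nabla_n^ig_n|+C\eta.$$

Hence $|\nabla_n^ig_n|\le C\eta$, and then $|\nabla_n^iq_n|\le C\eta$, for $i\le2$.

**Step 3.** The Riemannian divergence of $q_n$ on the immersed disc is $\operatorname{tr}(P_n\nabla_nq_n)$. In the coordinate $\xi$, it is $e^{-j_n}\operatorname{div}(e^{j_n}u_n)$. Thus

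$$d_n=\operatorname{tr}(P_n\nabla_nq_n)-(\nabla_nj_n)q_n.$$

Steps 1 and 2 bound this expression and its $\nabla_n$ derivative. ∎

**Lemma 12.** *Assume (H), and let $S_\theta$ solve $\partial_\theta S_\theta=v(\theta,S_\theta)$, $S_0=\mathrm{id}$. For small $\eta$, this flow is defined on $\frac34D$ and moves points by at most $C\eta$. Moreover,*

$$\frac d{d\theta}x_n(\theta,S_\theta\xi)=w_n+O(\eta),\qquad\|(S_1)_\#\varrho-\varrho\|_{L^1}\le C\eta\sqrt N\,\|\varrho\|. \tag{A.4}$$

*Proof.* By (A.2) with $n=0$ and Lemma 11, $|u_m|\le C\eta2^{-m}$. So $|v|\le C\eta$, and the flow exists. The first formula in (A.4) follows from (A.2).

For $n<m$, integration by parts gives

$$\int\varrho\,d_nd_m=-\int\big(\varrho\,Dd_n+d_n\,D\varrho\big)u_m.$$

By backward contraction,

$$|Dd_n\,u_m|=|(\nabla_nd_n)\,Dx_n\,u_m|\le C\eta^22^{n-m}.$$

Consequently $|\int\varrho\,d_nd_m|\le C\eta^22^{-|n-m|}\|\varrho\|$. This also holds for $n=m$, by Lemma 11. Summing yields

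$$\int\varrho\,(\operatorname{div}v)^2\le C\eta^2N\|\varrho\|.$$

By the Cauchy–Schwarz inequality and $|v|\le C\eta$,

$$\|\operatorname{div}(\varrho v)\|_{L^1}\le C\eta\sqrt N\,\|\varrho\|.$$

Let $S_{\theta,1}$ be the flow from parameter $\theta$ to $1$. Then

$$\partial_\theta(S_{\theta,1})_\#\varrho=(S_{\theta,1})_\#\operatorname{div}(\varrho v).$$

Pushforward does not increase the $L^1$ norm, so integration in $\theta$ finishes the proof. ∎

### B. Proof of Theorem 2

Take $Z_\theta=(1-\theta)Z+\theta Z'$, $F_\theta=\varphi_{Z_\theta}^{\tau_0}$ and $N=\lceil2T/\tau_0\rceil$. Then $\|Y\|_{C^2}\le C\varepsilon$, and all $e$-components vanish.

**Step 1. The density.** Write $w_n=\alpha_nZ_\theta(x_n)+s_n$, with $s_n\in L$. Since $DF_\theta Z_\theta=Z_\theta\circ F_\theta$, equation (A.1) becomes

$$DF_\theta s_n+Y=q_{n+1}+(\alpha_{n+1}-\alpha_n)Z_\theta+s_{n+1}.$$

Lemma 10(3) gives $|s_{n+1}|\le\frac12|s_n|+C\varepsilon$. Hence

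$$|s_n|+|\alpha_{n+1}-\alpha_n|\le C\varepsilon.$$

Neither $s_{n+1}$ nor $q_{n+1}$ depends on $\alpha_n$. So (H) holds with $g_n=s_n$ and $\eta=\varepsilon$, where $A$ and $A'$ are extended by zero on $L^\perp$. Lemma 12 gives the density estimate for $S=S_1$.

**Step 2. The clock.** Fix $\xi$ and put $y(\theta,t)=\varphi_{Z_\theta}^t(\iota S_\theta\xi)$. Let $\alpha(\theta,t)$ interpolate linearly the values $\alpha_n(\theta,S_\theta\xi)$ at $t=n\tau_0$. It vanishes at $t=0$ and is $C\varepsilon$-Lipschitz in $t$. Propagating (A.4) over each interval of length $\tau_0$ gives

$$\partial_\theta y=\alpha\,\partial_ty+O(\varepsilon)\qquad(0\le t\le N\tau_0).$$

For $t\le T$, solve $\partial_\theta t_\theta=-\alpha(\theta,t_\theta)$ with $t_0=t$. Then $0\le t_\theta\le e^{C\varepsilon}t\le N\tau_0$, and $\frac d{d\theta}y(\theta,t_\theta)=O(\varepsilon)$. Set $\vartheta(t)=t_1$. By Grönwall's inequality, its difference quotients lie between $e^{-C\varepsilon}$ and $e^{C\varepsilon}$. Extend it with slope one after $T$. ∎

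### C. Proof of Theorem 3

Take $F_\theta=(1-\theta)F+\theta\varphi_Z^\tau$ and $Z_\theta=Z$. Each step changes $e$ by at most $\varepsilon$, so the orbits stay in $\widehat U$ for $N$ steps.

Write $w_n=c_n^1Z+c_n^2\partial_e+s_n$, with $c_n\in\mathbb R^2$ and $s_n\in L$. The fields $Z$ and $\partial_e$ are invariant under $DF_\theta$ up to $O(\varepsilon)$. Thus, for a constant $K\ge1$,

$$|c_{n+1}|\le(1+C\varepsilon)|c_n|+K|s_n|+C\varepsilon,\qquad|s_{n+1}|\le\tfrac12|s_n|+C\varepsilon|c_n|+C\varepsilon,$$

where the last term in each bound comes from $Y$. In the norm $|c|+2K|s|$, the linear part of this recursion has norm at most $1+C\varepsilon$.

Since $\varepsilon N$ is small, $g_n=(c_n,s_n)$ satisfies $|g_n|\le C\varepsilon N$. Extending the coefficients by zero on $L^\perp$ as before, (H) holds with $\eta=\varepsilon N$. Both estimates follow from (A.4), with $S=S_1$. ∎

### D. Proof of Theorem 4 and Corollary 5

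**Step 1. Reduction to discs.** Cover the support of $\rho$ by finitely many small boxes, each foliated by parallel unstable discs. Use a partition of unity supported in their middle halves. By Fubini's theorem, $\rho$ is an integral of measures $\iota_\#\varrho$, with uniformly controlled discs and with the integral of $\|\varrho\|$ bounded. We sample the disc and the coordinate $\xi$ jointly, and set $x_0=\iota\xi$.

**Step 2. From the method to the modified flow.** For later use, allow $T\le h^{-2p-1}$. Put

$$m=\lceil\tau_0/h\rceil,\qquad\tau=mh,\qquad N=\lceil T/\tau\rceil,\qquad\varepsilon=h^{4p+3}.$$

By (2.2), Theorem 3 applies to $F=\Phi_h^m\times\mathrm{id}$ and $Z=X^h$. Also $\varepsilon N^{3/2}\le Ch^{p+3/2}$. Using (2.2) between multiples of $\tau$, we obtain a map $S'$ with

$$\max_{nh\le T}|\Phi_h^n(\iota\xi)-\varphi_{X^h}^{nh}(\iota S'\xi)|\le Ch^{p+3/2},\qquad\|S'_\#\varrho-\varrho\|_{L^1}\le Ch^{p+3/2}\|\varrho\|. \tag{D.1}$$

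**Step 3. From the modified flow to the exact flow.** Apply Theorem 2 to $Z=X^h$ and $Z'=X$, obtaining $S''$. The point $y_0=\iota S''S'\xi$ has the required shadowing property, and

$$\|(S''S')_\#\varrho-\varrho\|_{L^1}\le\|S'_\#\varrho-\varrho\|_{L^1}+\|S''_\#\varrho-\varrho\|_{L^1}\le Ch^p\sqrt T\,\|\varrho\|.$$

Integrating over the discs proves the total variation bound.

By maximal coupling, there is $\tilde y_0\sim\rho$ with $\mathbb P(\tilde y_0\ne y_0)\le Ch^p\sqrt T$. The shadow moves by $O(h)$ between grid times, which gives the bound on $\Delta_\delta$. Since $|\vartheta(t)-t|\le Ch^pt$, on the event $\tilde y_0=y_0$ we also have

$$\max_{nh\le T}|\Phi_h^nx_0-\varphi^{nh}\tilde y_0|\le Ch^pT.$$

This proves Corollary 5. For $T>h^{-2p}$, the bounds on $\Delta_\delta$ and on the Prokhorov distance are trivial. ∎

### E. Proof of Theorem 7

Let $X_\lambda=X+\sum_{j=p}^M\lambda_jV_j$, with attractor $\Lambda_\lambda$. Two curves are called *$r$-close* if they stay within distance $r$ under suitable increasing parametrizations. Write $f^{(n)}=\sum_{j<n}f\circ\sigma^j$. We use three standard facts.

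**Coding** [1, 2], with dependence on parameters from [5, 11]; see also [19]. There is a mixing subshift of finite type $(\Omega,\sigma)$, with Hölder maps $\pi_\lambda:\Omega\to\Lambda_\lambda$ and $r_\lambda:\Omega\to(0,\infty)$, such that

$$\pi_\lambda(\sigma\omega)=\varphi_{X_\lambda}^{r_\lambda(\omega)}(\pi_\lambda\omega).$$

Every orbit in $\Lambda_\lambda$ is represented, and periodic orbits have periodic representatives. Define

$$f_\lambda(\omega)=-\log\left|\det\left(D\varphi_{X_\lambda}^{r_\lambda(\omega)}\big|_{E^u_\lambda(\pi_\lambda\omega)}\right)\right|.$$

For small $\lambda$, the map $\lambda\mapsto(\pi_\lambda,r_\lambda,f_\lambda)$ is $C^1$ into a fixed Hölder space. Since $\Lambda_\lambda$ is an attractor, the pressure satisfies $\mathcal P(f_\lambda)=0$.

**Volume lemma** [2]. Let $\Gamma_\lambda(\omega,n)$ be the orbit segment of duration $r_\lambda^{(n)}(\omega)$ starting at $\pi_\lambda\omega$. Let $\mathcal T_\lambda(\omega,n)$ consist of the points of $U$ whose $X_\lambda$-orbit contains a segment that starts before time $R$ and is $\delta_1$-close to $\Gamma_\lambda(\omega,n)$. For a small fixed $\delta_1$ and every fixed $R$,

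$$\operatorname{Leb}\mathcal T_\lambda(\omega,n)\le C_R\,e^{f_\lambda^{(n)}(\omega)}. \tag{E.1}$$

This is the volume lemma for the Poincaré maps between transversal discs at the points $\pi_\lambda(\sigma^j\omega)$, where the parametrization plays no role. Its constants depend only on hyperbolicity and $C^2$ bounds, so they are uniform in small $\lambda$.

**Pressure** [15]. The pressure is analytic on Hölder functions. Its Hessian $D^2\mathcal P(f)[g,g]$ is nonnegative, and vanishes exactly when $g$ is cohomologous to a constant. If $\Omega_n$ contains one point from each cylinder on coordinates $-n_0,\dots,n+n_0$, with $n_0$ fixed, then

$$\sum_{\omega\in\Omega_n}e^{f^{(n)}(\omega)}\le Ce^{n\mathcal P(f)}, \tag{E.2}$$

uniformly on bounded sets of Hölder functions.

**Step 1. A pressure deficit.** Put $\dot f=\partial_{\lambda_p}f_\lambda|_{\lambda=0}$. Differentiating $\mathcal P(f_\lambda)=0$ gives $D\mathcal P(f_0)\dot f=0$. If $\dot f$ were cohomologous to a constant, that constant would therefore be zero. All its periodic sums would vanish, contrary to Assumption 6. Hence $\varsigma^2:=D^2\mathcal P(f_0)[\dot f,\dot f]>0$.

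Now take $\lambda=(h^p,\dots,h^M)$. The function $s\mapsto\mathcal P((1-s)f_0+sf_\lambda)$ vanishes at $0$ and $1$. Its second derivative is $h^{2p}(\varsigma^2+o(1))$, uniformly on $[0,1]$. Thus

$$\mathcal P\left(\frac{f_0+f_\lambda}2\right)=-\frac{\varsigma^2+o(1)}8h^{2p}. \tag{E.3}$$

**Step 2. Shadowing forces a common itinerary.** First let $T\le h^{-2p-1}$. By enlarging $C$, we may assume that $T$ exceeds any fixed constant. Take any coupling of $x_0,y_0\sim\rho$. By (D.1) and maximal coupling, there is $x'\sim\rho$ whose $X_\lambda$-orbit stays within $Ch$ of the numerical path up to time $T$, except with probability $Ch^{p+3/2}$.

The local stable manifolds of $\Lambda_\lambda$ cover a neighborhood of the attractor, uniformly in small $\lambda$. So after a bounded time, the orbit of $x'$ stays within $\delta_1/4$ of an orbit in $\Lambda_\lambda$. Choose $n_0$ large and put $n=\lfloor cT\rfloor$, with $c$ small. Then a segment of the orbit of $x'$, starting at a bounded time and ending before $T$, is $\delta_1/2$-close to $\Gamma_\lambda(\omega,n)$ for some $\omega\in\Omega_n$.

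Let $\delta=\delta_1/8$, and suppose that $y_0$ $\delta$-shadows $x_0$. The curves $\Gamma_\lambda(\omega,n)$ and $\Gamma_0(\omega,n)$ are $o(1)$-close as $h\to0$, uniformly in $\omega$ and $n$. Outside the exceptional event, the corresponding segment of the orbit of $y_0$ is therefore $\delta_1$-close to $\Gamma_0(\omega,n)$. It starts at a bounded time, because orbits leave every small ball in bounded time. Thus, for a fixed $R$,

$$x'\in\mathcal T_\lambda(\omega,n),\qquad y_0\in\mathcal T_0(\omega,n).$$

**Step 3. Summation.** Since $\rho$ is bounded, (E.1) bounds the probability of this last event by

$$C\min\left\{e^{f_\lambda^{(n)}(\omega)},e^{f_0^{(n)}(\omega)}\right\}\le Ce^{(f_0+f_\lambda)^{(n)}(\omega)/2}.$$

Sum over $\Omega_n$ and apply (E.2) and (E.3). The probability of shadowing is at most

$$Ce^{-ch^{2p}T}+Ch^{p+3/2}.$$

For larger $T$, use monotonicity and the bound at $T=h^{-2p-1}$, which is less than $h$ for small $h$. ∎

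### F. Proof of Proposition 8

For Euler's method, $V_1=-\frac12DX\,X$. The condition is open by continuation of hyperbolic periodic orbits. To prove density, fix a periodic orbit $\gamma$. Parametrize its continuation on a fixed circle, so that

$$\dot\gamma_\lambda=\beta_\lambda(X+\lambda V_1)(\gamma_\lambda),\qquad\beta_0=1.$$

Let $\zeta$ and $\beta'$ be the $\lambda$-derivatives of $\gamma_\lambda$ and $\beta_\lambda$ at zero. Then $\dot\zeta=DX\,\zeta+V_1+\beta'X$. The first variation of the monodromy gives

$$(\log J_\gamma)'(0)=\int_\gamma\operatorname{tr}\Big(\Pi^u\big(DV_1+D^2X[\zeta,\cdot]+\beta'DX\big)\Big)\,dt, \tag{F.1}$$

where $\Pi^u$ projects onto $E^u$ along $E^s\oplus\mathbb RX$.

If $\zeta$ were everywhere tangent to $\gamma$, then $V_1$ would be too. Since $\ddot\gamma=-2V_1$, the closed orbit would lie on a straight line, which is impossible. Choose a point where $\zeta$ is not tangent, and a nonzero vector $z\in E^u$ there. Choose a smooth function $l$, vanishing on $\gamma$, with $dl(\zeta)\,dl(z)\ne0$ at that point.

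Replace $X$ by $X+s\chi l^2z$, where $\chi\ge0$ is a bump function supported very near the point. This leaves the first-order jets of $X$ and $V_1$ along $\gamma$ unchanged. For $V_1$, this uses that both $l$ and $dl(X)$ vanish on $\gamma$. Thus $\zeta$, $\beta'$ and $\Pi^u$ are unchanged, and (F.1) changes by

$$2s\int_\gamma\chi\,dl(\zeta)\,dl(\Pi^uz)\,dt.$$

The integral is nonzero. Hence (F.1) vanishes for at most one value of $s$. Transitivity persists for small $s$ by structural stability. ∎

### G. Proof of Theorem 9

**Step 1. Energy coordinates.** By a partition of unity in the energy, assume that $\rho$ is supported very near one level $\Sigma=H^{-1}(E_*)$. Let $H_h=H+O(h^p)$ be the Hamiltonian of $X^h$, and let $\Pi$ be a smooth retraction onto $\Sigma$.

The maps $\Psi_h=(\Pi,H_h)$ are coordinates near $\Sigma$, and $\Psi_h-\Psi_0=O(h^p)$ with all derivatives. In these coordinates $X^h$ is $(X_{h,E}(y),0)$, and

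$$\|X_{h,E}-X_{0,E}\|_{C^3}\le Ch^p.$$

The densities $(\Psi_h)_\#\rho$ have bounded $C^1$ norms and differ from $(\Psi_0)_\#\rho$ by $O(h^p)$ in $L^1$.

**Step 2. Reduction to an attractor.** Embed $\Sigma$ in Euclidean space, with tubular projection $\pi$. Extend each field $Z$ on $\Sigma$ to

$$Z(\pi x)-K(x-\pi x).$$

For large fixed $K$, the normal directions contract, so $\Sigma$ is a hyperbolic attractor for the extension of $X_{0,E_*}$. For small $h$ and $E$ near $E_*$, all the extended fields lie in its ball $\mathcal X$. Local charts of $\Sigma$ provide unstable discs contained in $\Sigma$.

**Step 3. The numerical energy drift.** Choose $m,\tau,N$ and $\varepsilon=h^{4p+3}$ as in Appendix D. Since $M+1=8p+6$, the map $\Phi_h^m$ has the form

$$(y,E)\longmapsto\big(\varphi_{X_{h,E}}^\tau(y),E\big)+O(\varepsilon^2)$$

in $C^3$. Fix the initial modified energy $E_0$ and write $E=E_0+\varepsilon e$. On $\Sigma\times[-1,1]$ the map becomes

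$$(y,e)\longmapsto\big(\varphi_{X_{h,E_0}}^\tau(y),e\big)+O(\varepsilon),$$

again in $C^3$. Extend the remainder to $\widehat U$ by composing with $\pi$.

Theorem 3 now applies to the discs in $\Sigma\times\{0\}$. Theorem 2 then compares $X_{h,E_0}$ with $X_{0,E_0}$. Both maps keep initial points on their discs, hence in $\Sigma$, and the estimates of Appendix D are uniform in $E_0$.

Integrate over the discs and over $E_0$, and map the shadow back by $\Psi_0^{-1}$. Step 1 adds only $O(h^p)$ to the spatial and total variation errors. The remaining conclusions follow as in Appendix D. ∎
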